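\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\diag}{\textup{diag}}
\newcommand{\opt}{\textup{opt}}
\newcommand{\sdp}{\textup{sdp}}
\newcommand{\mvc}{\textup{mvc}}
\newcommand{\E}{\mathbb{E}}

\title{Memory-efficient \textsc{MaxCut} approximation\\ via diagonal scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite relaxation of \textsc{MaxCut} has an $n\times n$ variable, but rounding it takes only one Gaussian vector. Shinde, Narayanan and Saunderson used this fact to attain the Goemans-Williamson ratio, up to a factor $1-\epsilon$, with $3n$ numbers of working memory and $\widetilde{\mathcal{O}}(n^3/\epsilon^3)$ matrix-vector products. In this paper we give a short, self-contained proof of their theorem. We rescale the cost matrix one random index at a time by an explicit formula, and return $\sign(A^kg)$, where $A$ is the rescaled matrix and $g$ is a standard Gaussian vector. Apart from hyperplane rounding, the analysis consists of two elementary lemmas. It uses no convergence theorem, no eigenvector subroutine, no strong duality and no correction of the sample. It also lowers the number of products to $\mathcal{O}(n\log^2(2n)/\epsilon^3)$ and saves one vector of storage.
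\end{abstract}

\section{Introduction}

Many approximation algorithms solve a semidefinite program (SDP) and then round its solution. The input may be sparse and the output a single vector, while the matrix computed in between is dense. On large instances, storing that matrix can be the main obstacle.

The usual remedies keep a low-rank factor~\cite{BM} or a sketch~\cite{YTFUC} of the matrix, at a cost that grows with a rank parameter. Shinde, Narayanan and Saunderson~\cite{SNS} removed this parameter by keeping only a Gaussian sample whose covariance is the current matrix. Their main theorem is that \textsc{MaxCut} can be approximated almost to the Goemans-Williamson ratio with three vectors of storage, whatever the accuracy.

In this paper we prove that theorem by means of a simpler algorithm. Its state is one positive vector $s$, which rescales the cost matrix $C$ to $A_{ij}=C_{ij}/(s_is_j)$. It repeats the update
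\[
s_i\leftarrow s_i\left(\frac{\|A^ke_i\|}{s_i}\right)^{1/(2k+1)}
\]
at random indices $i$, and then returns $\sign(A^kg)$ for $g\sim\mathcal{N}(0,I)$.

\subsection{Motivating Problem: Maximum Cut}

Call a symmetric $n\times n$ matrix $C$ \emph{diagonally dominant} if $C_{ii}\geq\sum_{j\neq i}|C_{ij}|$ for all $i$. Its off-diagonal entries may have either sign. We consider
\begin{equation}\label{prob:MC}\tag{MaxCut}
\opt=\max_{w\in\{-1,1\}^n}\ w^TCw,
\end{equation}
which is the maximum cut problem when $4C$ is a graph Laplacian. Its relaxation is
\begin{equation}\label{prob:SDP}\tag{MaxCut-SDP}
\sdp=\max_{X\succeq0,\ \diag(X)=\mathbf{1}}\ \langle C,X\rangle .
\end{equation}
Goemans and Williamson~\cite{GW} showed that any feasible $X$ can be rounded to a sign vector of expected value at least $\alpha_{GW}\langle C,X\rangle$, where
\[
\alpha_{GW}=\min_{0<\theta\leq\pi}\frac{2\theta}{\pi(1-\cos\theta)}\approx0.878 .
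\]
We measure storage as in~\cite{SNS,YTFUC}.

\begin{definition}
\emph{Working memory} is the storage that an algorithm needs in addition to its input.
\end{definition}

As in~\cite{SNS}, a real number occupies one cell, and a constant number of scalars, such as loop counters, are left out of the count. Arithmetic operations, elementary functions and scalar random draws have unit cost. We write $\mvc\geq n$ for the cost of multiplying a vector by $C$.

\subsection{Our Contributions}

\paragraph{A short proof of the \textsc{MaxCut} theorem}
We prove the following result from first principles. A version with explicit parameters is Theorem~\ref{thm:main}.

\begin{theorem}[{\cite[Theorem 1.1]{SNS}}]\label{thm:intro}
Let $C$ be diagonally dominant and let $\epsilon\in(0,1)$. A random vector $w\in\{-1,1\}^n$ with
\[
\alpha_{GW}(1-\epsilon)\,\opt\leq\E[w^TCw]\leq\opt
\]
can be generated in time $\mathcal{O}\big(\frac{n^3}{\epsilon^3}\log(2n)\log(\frac{4n}{\epsilon})\times\mvc\big)$ with at most $3n$ numbers of working memory.
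\end{theorem}

The proof compares $s$ with the vector $r$ of row norms of $A^k$. An update at index $i$ lowers a nonnegative potential by at least $(r_i-s_i)^2$ (Lemma~\ref{lem:descent}). The normalized rows of $A^k$ are nearly optimal for~\eqref{prob:SDP} when $\|r-s\|^2$ is small (Lemma~\ref{lem:gap}). Both lemmas follow from the classical inequalities between means, and a telescoping sum combines them.

\paragraph{Smaller resource bounds}
The same proof gives running time $\mathcal{O}\big(\frac{n}{\epsilon^3}\log^2(2n)\times\mvc\big)$. Our $3n$ numbers include separate vectors for the input and the output of a matrix-vector product. In~\cite{SNS}, repeated multiplication is charged only $n$ numbers, and on that accounting we use $2n$.

\subsection{Related Work on Algorithms for the \textsc{MaxCut} SDP}

Shinde et al.~\cite{SNS} apply the Frank-Wolfe method to a penalized form of~\eqref{prob:SDP}. Each step adds a rank-one matrix found by the power method, so a Gaussian sample can be updated along with it. They later extended the method to \textsc{Max-$k$-Cut} and correlation clustering~\cite{SNS2}.

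Klein and Lu~\cite{KL96} also build a solution from rank-one steps, using multiplicative weights and the power method, in $\widetilde{\mathcal{O}}(n/\epsilon^3)$ products. Our running time is of the same order up to logarithms. The use of the top eigenvalue of a diagonally rescaled cost matrix, as in~\eqref{eq:upper} below, is already in their work. Their space-efficient version~\cite{KL98} stores $\mathcal{O}(n^{1.5})$ numbers. It is observed in~\cite[Section 7]{SNS} that their iterates could also be replaced by Gaussian samples.

Another line of work represents the solution implicitly as a matrix exponential. It includes the algorithms of Arora and Kale~\cite{AK}, Lee and Padmanabhan~\cite{LP}, and Cai and Lindsey~\cite{CL}. Their bounds are better than ours in $n$ and worse in $\epsilon$. For example, the time in~\cite{LP} is $\widetilde{\mathcal{O}}(\epsilon^{-3.5})$ times the number of nonzero entries of $C$.

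The closest precedent for our update is the noncommutative matrix scaling of Lindsey~\cite{Lindsey}. It adjusts all dual variables so as to correct the diagonal of a matrix exponential, and the Golden-Thompson inequality shows that the dual objective improves. Rounding then applies a square root of the exponential to a Gaussian vector. No convergence rate is proved there. Our update is a polynomial, single-coordinate analogue. The role of Golden-Thompson is played by~\eqref{eq:trace}, a special case of the Lieb-Thirring trace inequality~\cite{LT}, which we prove directly.

The pattern of the analysis is familiar from matrix balancing, where a random coordinate update lowers a potential by a squared Hellinger distance; see Altschuler and Parrilo~\cite{AP}. Multiplicative fixed-point updates of a similar form are used to compute Lewis weights~\cite{CP}. The last step of Lemma~\ref{lem:descent} is a case of the refined Young inequality~\cite{KM}. Stopping at a random time is a standard device, used for instance in~\cite{LP}.

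\subsection{Notations}
We write $\langle A,B\rangle=\Tr(A^TB)$, and $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and Euclidean norms. The vector $\diag(X)$ is the diagonal of $X$, and $\diag^*(x)$ is the diagonal matrix with diagonal $x$. The standard basis vectors are $e_i$, and $\mathbf{1}$ is their sum. We abbreviate positive semidefinite to PSD, and $A\preceq B$ means that $B-A$ is PSD. Signs are taken entrywise, with $\sign(0)=1$. Logarithms are natural, and $\widetilde{\mathcal{O}}$ hides logarithmic factors.

\subsection{Outline}
Section~\ref{sec:prelim} normalizes the input and recalls hyperplane rounding. Section~\ref{sec:scaling} presents the algorithm and its potential. Section~\ref{sec:maxcut} bounds the suboptimality and proves the theorem. Section~\ref{sec:discussion} compares the argument with earlier ones.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Diagonal dominance}
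Choose $\sigma_{ij}\in\{-1,1\}$ with $C_{ij}=-\sigma_{ij}|C_{ij}|$, and put $d_i=C_{ii}-\sum_{j\neq i}|C_{ij}|\geq0$. Then
\begin{equation}\label{eq:dd}
x^TCx=\sum_id_ix_i^2+\sum_{i<j}|C_{ij}|(x_i-\sigma_{ij}x_j)^2 .
\end{equation}
Since $0\leq(a\pm b)^2\leq2a^2+2b^2$, it follows that $0\preceq C\preceq2\,\diag^*(\diag(C))$.

\paragraph{Normalization}
If $C_{ii}=0$, then row $i$ vanishes and $w_i$ is irrelevant. We therefore assume that every $C_{ii}>0$.\footnote{No list of discarded indices is needed. In Algorithm~\ref{alg} they are those with $s_i=0$. We read $1/s_i$ as $0$ for them, and a step that draws one does nothing. All estimates remain valid when $n$ exceeds the number of retained indices. The case $C=0$ is trivial.} Dividing by a scalar, we also assume that $\Tr(C)=1$. The matrices $ww^T$ and $I$ are feasible for~\eqref{prob:SDP}, so
\begin{equation}\label{eq:norm}
\sdp\geq\opt\qquad\text{and}\qquad\sdp\geq1 .
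\end{equation}

\paragraph{Goemans-Williamson rounding}
We include the usual argument for completeness.

\begin{lemma}[\cite{GW}]\label{lem:GW}
Let $U\in\mathbb{R}^{n\times n}$ have unit rows $u_1,\dots,u_n$, and let $w=\sign(Ug)$ with $g\sim\mathcal{N}(0,I)$. Then $\E[w^TCw]\geq\alpha_{GW}\langle C,UU^T\rangle$.
\end{lemma}

\begin{proof}
Let $\theta$ be the angle between $u_i$ and $\sigma_{ij}u_j$. By rotational invariance, the hyperplane $g^\perp$ separates them with probability $\theta/\pi$. Hence
\[
\E[(w_i-\sigma_{ij}w_j)^2]=4\theta/\pi\geq2\alpha_{GW}(1-\cos\theta)=\alpha_{GW}\|u_i-\sigma_{ij}u_j\|^2 .
\]
Also $w_i^2=1\geq\alpha_{GW}\|u_i\|^2$. Now apply~\eqref{eq:dd} to $w$ and to each column of $U$.
\end{proof}

\section{Diagonal Scaling with Gaussian Sampling}\label{sec:scaling}

\subsection{Idea of Diagonal Scaling}

Fix a positive integer $k$ and put $m=2k$. To a vector $s\in\mathbb{R}^n$ with positive entries we associate
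\[
S=\diag^*(s),\qquad A=S^{-1}CS^{-1}\succeq0,\qquad\lambda=\lambda_{\max}(A),\qquad r_i=\|A^ke_i\| .
\]
Thus $r_i^2=(A^m)_{ii}$ and $\|r\|^2=\Tr(A^m)$. Each $r_i$ is positive, because $A^k$ has the same kernel as $A$ and $A_{ii}>0$. Let $U$ be obtained from $A^k$ by dividing row $i$ by $r_i$, for every $i$. Then $U$ has unit rows, and
\begin{equation}\label{eq:sign}
\sign(Ug)=\sign(A^kg).
\end{equation}
So every $s$ defines a feasible point $UU^T$ of~\eqref{prob:SDP}, which can be rounded with $k$ products.

Every $s$ also defines an upper bound. A feasible $X$ has $\langle C,X\rangle=\langle A,SXS\rangle\leq\lambda\Tr(SXS)$, so
\begin{equation}\label{eq:upper}
\sdp\leq\lambda\|s\|^2 .
\end{equation}
If $r=s$, the feasible point has value $\Tr(A^{m+1})$ and the upper bound is $\lambda\Tr(A^m)$. Their ratio is close to one when $m$ is large. Algorithm~\ref{alg} therefore moves $s$ toward $r$, one coordinate at a time.

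\begin{algorithm}[ht]
\caption{Diagonal Scaling with Gaussian Sampling}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\Input{Normalized cost matrix $C$, positive integers $k$ and $T$, with $m=2k$}
\Output{A vector $w\in\{-1,1\}^n$}
\BlankLine
Set $s_i\leftarrow\sqrt{3C_{ii}}$ for all $i$, and draw $\tau$ uniformly from $\{0,\dots,T-1\}$\;
\For{$\ell=1,\dots,\tau$}{
Draw $i$ uniformly from $\{1,\dots,n\}$\;
$s_i\leftarrow s_i\,(r_i/s_i)^{1/(m+1)}$, where $r_i=\|(S^{-1}CS^{-1})^ke_i\|$\;
}
\KwRet{$w=\sign\big((S^{-1}CS^{-1})^kg\big)$, where $g\sim\mathcal{N}(0,I)$}
\end{algorithm}

All random draws are independent, and $S$ always refers to the current $s$.

\subsection{Convergence of the Scaling Algorithm}

We measure progress by the potential
\[
\Phi(s)=m\|s\|^2+\Tr(A^m)\geq0 .
\]

\begin{lemma}\label{lem:descent}
Multiplying $s_i$ by $t=(r_i/s_i)^{1/(m+1)}$ lowers $\Phi$ by at least $(r_i-s_i)^2$.
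\end{lemma}

\begin{proof}
Put $v=A^{1/2}e_i$ and $P=A-vv^T=A^{1/2}(I-e_ie_i^T)A^{1/2}\succeq0$. The update replaces $A$ by $DAD$, where $D$ is the identity with its $i$th diagonal entry changed to $1/t$. This matrix has the same eigenvalues as $A^{1/2}D^2A^{1/2}=P+t^{-2}vv^T$. So $\Tr(A^m)$ changes from $f(1)$ to $f(t^{-2})$, where
\[
f(x)=\Tr\big((P+xvv^T)^m\big)=\sum_{j=0}^mc_jx^j .
\]
When the power is expanded, the trace of each word in $P$ and $vv^T$ is either $\Tr(P^m)$ or a product of numbers $v^TP^av$ with integers $a\geq0$. Hence every $c_j\geq0$. Also $f'(1)=m\,v^TA^{m-1}v=mr_i^2$. For $x>0$, the AM-GM inequality gives $x^j-1\leq\frac jm(x^m-1)$. Summing with weights $c_j$,
\begin{equation}\label{eq:trace}
f(x)-f(1)\leq\frac{f'(1)}{m}(x^m-1)=r_i^2(x^m-1).
\end{equation}
Take $x=t^{-2}$ and use $r_i=t^{m+1}s_i$. The trace falls by at least $r_i^2-t^2s_i^2$, so $\Phi$ falls by at least
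\[
m(1-t^2)s_i^2+r_i^2-t^2s_i^2=(r_i-s_i)^2+s_i^2\big[2t^{m+1}+(m-1)-(m+1)t^2\big].
\]
The bracket is nonnegative, by AM-GM for two copies of $t^{m+1}$ and $m-1$ copies of $1$.
\end{proof}

\section{Approximation Guarantee for \textsc{MaxCut}}\label{sec:maxcut}

We now fix the parameters. Since $\sdp\geq\opt$, the following statement implies Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
Let $C$ be diagonally dominant and let $\epsilon\in(0,1)$. Set
\[
k=\left\lceil\frac{4\log(2n)}{\epsilon}\right\rceil,\qquad m=2k,\qquad T=\left\lceil\frac{48mn}{\epsilon}\right\rceil .
\]
Then the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\alpha_{GW}(1-\epsilon)\,\sdp\leq\E[w^TCw]\leq\opt .
\end{equation}
Every run takes time $\mathcal{O}\big(\frac{n}{\epsilon^3}\log^2(2n)\times\mvc\big)$ and uses at most $3n$ numbers of working memory.
\end{theorem}

We prove it in Section~\ref{sec:proof}, after the second of our two lemmas.

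\subsection{Relative Error Bound on Suboptimality}

\begin{lemma}\label{lem:gap}
Let $\epsilon\in(0,1)$ and $m\geq8\log(n)/\epsilon$. For every positive vector $s$,
\[
\langle C,UU^T\rangle\geq\left(1-\frac\epsilon2\right)\sdp-3\lambda\|r-s\|^2 .
\]
\end{lemma}

\begin{proof}
The power mean inequality for the eigenvalues of $A$, together with $\Tr(A^m)\geq\lambda^m$, gives
\[
\Tr(A^{m+1})\geq\left(\frac{\Tr(A^m)}{n}\right)^{1/m}\Tr(A^m)\geq n^{-1/m}\lambda\|r\|^2\geq\left(1-\frac\epsilon8\right)\lambda\|r\|^2 .
\]
With $N=(\lambda I-A)^{1/2}$, this says that $\|NA^k\|_F^2\leq\frac\epsilon8\lambda\|r\|^2$. Row $i$ of $SU-A^k$ is $s_i-r_i$ times a unit vector, and $N^2\preceq\lambda I$, so $\|N(SU-A^k)\|_F^2\leq\lambda\|r-s\|^2$. Using $C=SAS$, and then $\|a+b\|^2\leq2\|a\|^2+2\|b\|^2$ twice, we get
\begin{align*}
\lambda\|s\|^2-\langle C,UU^T\rangle=\|NSU\|_F^2
&\leq\frac\epsilon4\lambda\|r\|^2+2\lambda\|r-s\|^2\\
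&\leq\frac\epsilon2\lambda\|s\|^2+3\lambda\|r-s\|^2 .
\end{align*}
Rearrange and apply~\eqref{eq:upper}.
\end{proof}

\subsection{Generating a Solution to \textsc{MaxCut}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At the starting point, $\|s\|^2=3$ and $0\preceq A\preceq\frac23I$ by diagonal dominance. Since $m\geq8\log(2n)>5$, the initial potential is at most
\[
3m+n(2/3)^m\leq3m+1\leq4m\leq2^m .
\]
By Lemma~\ref{lem:descent} the potential never increases. As $\lambda^m\leq\Phi$, every iterate has $\lambda\leq2$.

For the analysis, let the loop run for $T$ steps, with iterates $s^{(0)},\dots,s^{(T)}$ and row norms $r^{(0)},\dots,r^{(T)}$. The algorithm uses $s^{(\tau)}$, where $\tau$ is independent of this sequence. Averaging Lemma~\ref{lem:descent} over the index $i$ gives
\[
\E\|r^{(\ell)}-s^{(\ell)}\|^2\leq n\,\E\big[\Phi(s^{(\ell)})-\Phi(s^{(\ell+1)})\big].
\]
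Averaging over $\ell=0,\dots,T-1$ and telescoping,
\[
\E\|r^{(\tau)}-s^{(\tau)}\|^2\leq\frac{n\,\Phi(s^{(0)})}{T}\leq\frac{4mn}{T}\leq\frac{\epsilon}{12}.
\]
By Lemma~\ref{lem:gap}, $\lambda\leq2$ and~\eqref{eq:norm}, the matrix $U$ associated with $s^{(\tau)}$ satisfies
\[
\E\langle C,UU^T\rangle\geq\left(1-\frac\epsilon2\right)\sdp-\frac\epsilon2\geq(1-\epsilon)\,\sdp .
\]
By~\eqref{eq:sign} the output is $\sign(Ug)$. Lemma~\ref{lem:GW}, applied conditionally on $s^{(\tau)}$, now gives the lower bound in~\eqref{eq:main}. The upper bound holds because $w\in\{-1,1\}^n$.

\paragraph{Bound on working memory}
We store $s$ and two work vectors $x$ and $y$. Multiplication of $x$ by $A$ is carried out as $x\leftarrow S^{-1}x$, $y\leftarrow Cx$, $x\leftarrow S^{-1}y$. A step of the loop starts from $x=e_i$, multiplies $k$ times, and reads off the single number $r_i=\|x\|$. The last line starts from $x=g$, multiplies $k$ times, and overwrites $x$ by its signs. No other vector is stored.

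\paragraph{Bound on running time}
Reading the diagonal of $C$ into $s$, which also gives the trace, takes at most $n$ products. The rest of the algorithm takes $k(\tau+1)\leq kT$ products. Each product comes with $\mathcal{O}(n)$ other operations, and $n+kT=\mathcal{O}(n\log^2(2n)/\epsilon^3)$.
\end{proof}

\begin{remark}
The detailed statement~\cite[Theorem 4.1]{SNS} obtains the ratio $\alpha_{GW}(1-3\epsilon)$, for $\epsilon\in(0,\frac13)$, from at most $64n^2\log(2n)/\epsilon^2$ Frank-Wolfe iterations of at most $240\frac n\epsilon\log(\frac{4n}\epsilon)$ products each. Algorithm~\ref{alg} meets these explicit bounds too. With $3\epsilon$ in place of $\epsilon$, an iteration takes $k\leq2\log(2n)/\epsilon$ products, and there are $\tau<32kn/\epsilon\leq64n\log(2n)/\epsilon^2$ iterations.
\end{remark}

\begin{remark}
Lemmas~\ref{lem:descent} and~\ref{lem:gap} use $C\succeq0$ but not diagonal dominance. For any normalized PSD matrix, start from $s=\mathbf{1}$, where $\Phi\leq mn+1\leq2mn\leq2^m$. The last step holds because $2^k\geq\max(m,2n)$. With $T=\lceil24mn^2/\epsilon\rceil$, the same proof gives $\E\langle C,UU^T\rangle\geq(1-\epsilon)\,\sdp$. Nesterov~\cite{Nesterov} proved that Lemma~\ref{lem:GW} holds for all $C\succeq0$ with $2/\pi$ in place of $\alpha_{GW}$. We thus obtain the ratio $\frac2\pi(1-\epsilon)$ with $\mathcal{O}(n^2\log^2(2n)/\epsilon^3)$ products and the same memory.
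\end{remark}

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with Shinde et al.~\cite{SNS}}
The original proof has four parts, each of which is shortened or removed here.
\begin{itemize}
\item Its outer loop is analyzed by citing the convergence theorem for inexact Frank-Wolfe and a curvature bound for the log-sum-exp penalty. We use Lemma~\ref{lem:descent} and a telescoping sum.
\item Its inner loop is analyzed by citing a probabilistic bound for the power method, with a schedule of accuracies and a budget for failures. We compute each $r_i$ exactly, so no step has an error or can fail.
\item It passes from the penalized problem to~\eqref{prob:SDP} through strong duality and a bound on an optimal dual solution. We use~\eqref{eq:upper} and Lemma~\ref{lem:gap}.
\item It rescales the sample and adds independent noise to make the covariance feasible. By~\eqref{eq:sign}, our sample needs no correction.
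\end{itemize}

\paragraph{Comparison with other routes}
A sampled version of the Klein-Lu algorithm would replace Frank-Wolfe by multiplicative weights. It would still need a randomized eigenvector routine with its error analysis, a sample maintained across iterations, and a final adjustment of the diagonal. The methods of~\cite{AK,LP,CL} approximate a matrix exponential, estimate its diagonal by random projections, and control the resulting errors within a regret or gradient analysis. The polynomial $A^k$ avoids these steps, because one row norm and one Gaussian sample can each be computed exactly by $k$ products.

\paragraph{Scope}
The argument relies on the constraints being diagonal and on $C$ being PSD. It proves the \textsc{MaxCut} theorem of~\cite{SNS} through a different algorithm, and does not address the results of that paper on general constraints or extreme-point sampling. Like the original, it is stated in exact real arithmetic.

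\end{document}
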